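\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\usepackage[all,cmtip]{xy}

\renewenvironment{proof}{\textsc{Proof}\quad}{\hfill $\Box$\\}
\renewcommand{\phi}{\varphi}
\newcommand{\Khm}[1]{\ensuremath{\mathcal{K}hm(#1)}}
\newcommand{\Khmm}{\ensuremath{\mathcal{K}hm}}
\newcommand{\Kh}[1]{\ensuremath{\mathcal{K}h(#1)}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{A}}
\newcommand{\BA}{\mathfrak{B}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\LKhm}{\mathbf{L_{Khm}}}
\newcommand{\Lk}{\mathbf{L}_k}
\newcommand{\SKhm}{\mathbb{SKHM}}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\Do}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\New}{\mathsf{new}}
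\newcommand{\Fwd}{\mathsf{fwd}}
\newcommand{\Back}{\mathsf{back}}
\newcommand{\Mid}{\mathsf{mid}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}}

\title{One action to spare:}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Knowing how with intermediate constraints\\ and finitely many actions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang axiomatized the logic of knowing how with intermediate constraints using an unlimited supply of actions. We consider agents with a fixed finite number $k\geq 1$ of actions. For every such $k$ the logic is $\Pi^0_1$-complete, so no effective proof system is sound and complete for it. However, completeness fails by one action only: we give a finite system, with auxiliary modalities for the $k$ actions, which is sound for $k$ actions and strongly complete for $k+1$. The least number of actions needed by a satisfiable formula is not computable, but it can be computed to within one. For fixed $2\leq k<m$, separating the formulas satisfiable with $k$ actions from those unsatisfiable with $m$ actions is \EXPSPACE-complete.
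\end{abstract}

\section{Introduction}

Epistemic logic began as the study of ``knowing that'' \cite{Hintikka}, and it now has modalities for many other knowledge expressions.\footnote{An overview is given in \cite{WangSurvey}.} For ``knowing how'', Wang \cite{Wang15,Wang18} introduced formulas $\Kh{\psi,\phi}$, which hold in a labelled transition system if one sequence of actions leads without fail from all the $\psi$-states to $\phi$-states. Li and Wang \cite{LW17} added a third argument: $\Khm{\psi,\chi,\phi}$ also requires $\chi$ at the states strictly between the start and the end. They gave a sound and strongly complete system $\SKhm$, whose characteristic axiom reflects that a long plan has a first step:
$$\ax{ONEKhm}\qquad \Khm{p,o,q}\land\neg\Khm{p,\bot,q}\to\Khm{p,\bot,o}.$$

Their canonical model creates new actions for each ability that it has to realize. A robot or a control panel, on the other hand, comes with a fixed finite set of actions, and all its abilities have to be built out of these. This makes a difference to the logic. In the following model two actions are enough for $\Kh{p,q_1}$, $\Kh{p,q_2}$ and $\Kh{p,q_3}$.
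$$\xymatrix@R-8pt{
s_3:q_1&s_4:q_2&\\
s_1:p\ar[u]|a\ar[r]|b&s_2\ar[u]|a\ar[r]|b&s_5:q_3
}$$
But if $p$ holds somewhere and $p,q_1,q_2,q_3$ exclude each other, then the three formulas $\Khm{p,\bot,q_i}$ need three actions. So $\SKhm$ misses some laws of an agent with two actions. What has to be added?

One might expect a few pigeonhole axioms to be enough. We show that no effective set of axioms is, and we determine how close one can get. Let $k\geq 1$.
\begin{itemize}
\item Validity for $k$ actions is $\Pi^0_1$-complete, although the logic has the finite model property (Theorem~\ref{thm:incomplete}). For every finite set of actions, this answers the decidability question of \cite{LW17} in the negative.
\item If we add a box for each of the $k$ actions, then four kinds of axioms turn $\SKhm$ into a finite system which is sound for $k$ actions and strongly complete for $k+1$ actions (Theorem~\ref{thm:complete}). By the first result, the gap of one action cannot be closed.
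\item The least number of actions needed by a satisfiable formula can be computed to within one, but not exactly (Theorem~\ref{thm:number}). For fixed $2\leq k<m$, telling the formulas satisfiable with $k$ actions from those unsatisfiable with $m$ actions is \EXPSPACE-complete (Theorem~\ref{thm:gap}). Thus the first spare action makes the problem decidable, and no fixed number of further actions lowers its complexity.
\end{itemize}
For $k\geq 2$, the undecidability depends on a particular choice made in \cite{LW17}, namely that the constraint $\chi$ does not apply to the starting state. When it does apply there, two actions are as good as infinitely many (Corollary~\ref{cor:inclusive}).

The earlier work on satisfiability that we know of leaves the number of actions free. Decision procedures for such logics are studied in \cite{LiThesis,Areces23}. Areces et al.\ \cite{Areces26} show that satisfiability for the binary operator is NP-complete, using one action for each positive $\mathcal{K}h$-formula, and they ask about intermediate constraints.\footnote{For model checking see \cite{DF23}. With a single action, $\Khmm$ is a global relative of the synchronized until of \cite{CD16}, and a plan is just an unknown duration. Exact unknown durations are known to make parametric temporal logic undecidable \cite{AELP01}.}

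Section~\ref{sec:logic} presents the language, the semantics and the proof system. Section~\ref{sec:complete} proves completeness with a spare action, and Section~\ref{sec:incomplete} shows that the spare action is necessary. Section~\ref{sec:complexity} contains the complexity results. We end with some open questions.

\section{The Logic}\label{sec:logic}

\begin{definition}[Language]
Let $\BP$ be a countably infinite set of proposition letters, and let $\Act_k=\{1,\dots,k\}$ for $k\geq1$. The language $\Lk$ is given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Khm{\phi,\phi,\phi}\mid[a]\phi$$
where $p\in\BP$ and $a\in\Act_k$. The formulas without boxes form the language $\LKhm$ of \cite{LW17}. Besides the Boolean abbreviations, we write $\U\phi$ for $\Khm{\neg\phi,\top,\bot}$ and, following \cite{YLW15}, $\Do{a}\phi$ for $\neg[a]\bot\land[a]\phi$.
\end{definition}
The boxes are only needed in the proof system. Sections~\ref{sec:incomplete} and~\ref{sec:complexity} concern $\LKhm$ itself.

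\begin{definition}[Model]
A \emph{frame} over a set $\Act$ of actions is a non-empty set $S$ of states with a relation $\rel{a}$ on $S$ for each $a\in\Act$. A \emph{model} is a frame with a valuation $V:S\to2^\BP$. If $\Act=\Act_k$ we speak of a \emph{$k$-frame} and a \emph{$k$-model}.

A \emph{plan} is a word $\sigma=a_1\cdots a_n\in\Act^*$, possibly the empty word $\epsilon$. Its prefix of length $i$ is $\sigma_i$. For $A\subseteq S$, let $A\sigma$ be the set of states reachable from $A$ by a path labelled $\sigma$. We say that $\sigma$ \emph{witnesses} a triple $(A,C,B)$ of sets of states if:
\begin{itemize}
\item every state in $A\sigma_i$ has an $a_{i+1}$-successor, for $0\leq i<n$ (\emph{strong executability});
\item $A\sigma_i\subseteq C$ for $0<i<n$;
\item $A\sigma\subseteq B$.
\end{itemize}
\end{definition}

\begin{definition}[Semantics]
The Boolean clauses are as usual. Writing $\ts{\phi}$ for the set of states of $\M$ where $\phi$ is true, we put:
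$$\begin{array}{|lcl|}
\hline
\M,s\vDash p&\iff&p\in V(s)\\
\M,s\vDash[a]\phi&\iff&\M,t\vDash\phi\text{ whenever }s\rel{a}t\\
\M,s\vDash\Khm{\psi,\chi,\phi}&\iff&\text{some plan witnesses }(\ts{\psi},\ts{\chi},\ts{\phi})\\
\hline
\end{array}$$
A set of formulas \emph{has an $m$-model} if all its members are true at one state of some $m$-model. We write $\Gamma\vDash_m\phi$ if $\Gamma\cup\{\neg\phi\}$ has no $m$-model.
\end{definition}

On $\LKhm$ this is the semantics of \cite{LW17}. Formulas of $\Lk$ can be evaluated in $m$-models for all $m\geq k$, and plans may then use all $m$ actions. If $\sigma$ witnesses $(A,C,B)$ and $A\neq\emptyset$, then no $A\sigma_i$ is empty. Hence $\U$ is the universal modality, and a witness for $(A,\emptyset,B)$ with $A\neq\emptyset$ has length at most one.

Adding an action without transitions changes no truth value, so a formula with a $k$-model also has a $(k+1)$-model. The converse fails. As in the introduction, the formula
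$$\pi_k:=\neg\U\neg p\land\U(\text{at most one of }p,q_0,\dots,q_k)\land\bigwedge_{0\leq i\leq k}\Khm{p,\bot,q_i}$$
has a $(k+1)$-model but no $k$-model. Every satisfiable $\phi\in\LKhm$ has a $k$-model for some $k$: choose a witness for each true $\Khmm$-subformula, and delete the actions that occur in none of them. We call the least such $k\geq 1$ the \emph{action number} of $\phi$.

\begin{definition}[Deductive System $\SKhm_k$]
The system $\SKhm_k$ in the language $\Lk$ is given in Table~\ref{tab:system}. We write $\Gamma\vdash_k\phi$ if it proves $\bigwedge\Gamma_0\to\phi$ for some finite $\Gamma_0\subseteq\Gamma$.
\end{definition}

\begin{table}[htbp]
\centering
\begin{tabular}{|ll|}
\hline
\multicolumn{2}{|l|}{\textbf{Axioms of $\SKhm$ \cite{LW17}}}\\[.5ex]
\ax{TAUT}&propositional tautologies\\[.5ex]
\ax{DISTU}&$\U p\land\U(p\to q)\to\U q$\\[.5ex]
\ax{TU}&$\U p\to p$\\[.5ex]
\ax{4KhmU}&$\Khm{p,o,q}\to\U\Khm{p,o,q}$\\[.5ex]
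\ax{5KhmU}&$\neg\Khm{p,o,q}\to\U\neg\Khm{p,o,q}$\\[.5ex]
\ax{EMPKhm}&$\U(p\to q)\to\Khm{p,\bot,q}$\\[.5ex]
\ax{COMPKhm}~~&$\Khm{p,o,r}\land\Khm{r,o,q}\land\U(r\to o)\to\Khm{p,o,q}$\\[.5ex]
\ax{ONEKhm}&$\Khm{p,o,q}\land\neg\Khm{p,\bot,q}\to\Khm{p,\bot,o}$\\[.5ex]
\ax{UKhm}&$\U(p'\to p)\land\U(o\to o')\land\U(q\to q')\land\Khm{p,o,q}\to\Khm{p',o',q'}$\\[.5ex]
\multicolumn{2}{|l|}{\textbf{New axioms} ($a,b$ range over $\Act_k$)}\\[.5ex]
\ax{DISTA}&$[a]p\land[a](p\to q)\to[a]q$\\[.5ex]
\ax{UA}&$\U p\to[a]p$\\[.5ex]
\ax{STEP}&$\U(p\to\Do{a}q)\to\Khm{p,\bot,q}$\\[.5ex]
\ax{TWO}&$\Khm{p,o,q}\to\U(p\to q)\lor\bigvee_a\U(p\to\Do{a}q)$\\[.5ex]
&$\qquad{}\lor\bigvee_{a,b}\U(p\to\Do{a}(o\land\Do{b}q))\lor\bigvee_{a,b}\U(p\to\Do{a}(o\land\Do{b}o))$\\[.5ex]
\multicolumn{2}{|l|}{\textbf{Rules}}\\[.5ex]
\multicolumn{2}{|c|}{\ax{MP} $\dfrac{\phi,\ \phi\to\psi}{\psi}$\qquad\ax{NECU} $\dfrac{\phi}{\U\phi}$\qquad\ax{SUB} $\dfrac{\phi}{\phi[\psi/p]}$}\\[2ex]
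\hline
\end{tabular}
\caption{System $\SKhm_k$}\label{tab:system}
\end{table}

By \ax{DISTA}, \ax{UA} and \ax{NECU}, each $[a]$ is a normal modality. \ax{STEP} says that an action is a plan. The main new axiom is \ax{TWO}. It looks one step further than \ax{ONEKhm}, and it says that these two steps are taken from $\Act_k$. It says nothing about the rest of the plan.

\begin{theorem}\label{thm:sound}
$\SKhm_k$ is sound w.r.t.\ the class of $k$-models.
\end{theorem}
\begin{proof}
The axioms of $\SKhm$ are valid over any set of actions \cite{LW17}. The axioms \ax{DISTA}, \ax{UA} and \ax{STEP} are immediate, and the rules preserve validity. For \ax{TWO}, take a witness for $\Khm{p,o,q}$. If its length is $0$, $1$, $2$ or at least $3$, then a disjunct of the first, second, third or fourth kind holds, respectively.
\end{proof}

\section{Completeness with a Spare Action}\label{sec:complete}

In this section we give every $\SKhm_k$-consistent set a $(k+1)$-model. We write $\ast$ for the spare action $k+1$, and call the actions in $\Act_k$ \emph{basic}.

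It helps to see the idea first. The usual canonical construction for the boxes yields a $k$-frame. By \ax{TWO}, each required formula $\Khm{\psi,\chi,\phi}$ either has a witness in this frame, or has two initial steps $ab$ that stay in $\chi$. There may be infinitely many formulas of the second kind, and $\ast$ has to finish the plans for all of them. So the agent must signal which goal she wants, without leaving $\chi$. Repeating $\ast$ will not do, since the signal for one goal would be a prefix of the signal for another. The basic actions are already committed to other tasks, and in general they lead out of $\chi$.

There is, however, one basic transition that is known to start and end in $\chi$: the second step $b$. We let $\ast$ \emph{undo} this step. The agent then walks back and forth along it, and the number of round trips names her goal. The harder part is to show that this mechanism gives her no unwanted abilities. Since we will use the construction three times, we present it abstractly.

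\begin{definition}[Base]
A \emph{base} consists of a $k$-frame $\F$ with state set $S$, a countable Boolean algebra $\BA$ of subsets of $S$, and a set $\K\subseteq\BA^3$, such that for all sets in $\BA$:
\begin{description}
\item[(B1)] if $(A,C,B)$ has a witness in $\F$, then $(A,C,B)\in\K$;
\item[(B2)] if $(A,C,B)\in\K$, $A'\subseteq A$, $C\subseteq C'$ and $B\subseteq B'$, then $(A',C',B')\in\K$;
\item[(B3)] if $(A,C,D),(D,C,B)\in\K$ and $D\subseteq C$, then $(A,C,B)\in\K$;
\item[(B4)] if $(A,S,\emptyset)\in\K$, then $A=\emptyset$.
\end{description}
An \emph{opening} of $(A,C,B)$ is a plan of length two that witnesses $(A,C,C)$ in $\F$.
\end{definition}
The members of $\K$ are the abilities that the agent is allowed to have. Note that (B2)--(B4) hold for the witnessed triples of any frame.

Fix a base and a list $(A_j,C_j,B_j)_{j\in J}$ of members of $\K$ that have openings. Here $J$ is a finite or infinite initial segment of the positive integers.

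\begin{definition}[Extension]\label{def:ext}
The $(k+1)$-frame $\F^\ast$ has the states
$$\New(s),\qquad\Fwd(r,j,t,s),\qquad\Back(r,j,s),\qquad\Mid(j,s),$$
where $r,s,t\in S$ and $j\in J$. In $\Fwd$-states we also allow $j=0$ and the blank value $r=-$. We call $s$ the \emph{position} of the state and $r$ its \emph{anchor}. For each basic transition $s\rel{a}s'$ of $\F$ there are transitions
$$\begin{array}{rcl}
\New(s)&\rel{a}&\Fwd(-,0,s,s'),\\
\Mid(j,s)&\rel{a}&\Fwd(-,0,s,s'),\\
\Fwd(r,j,t,s)&\rel{a}&\Fwd(t,0,s,s'),\\
\Back(r,j,s)&\rel{a}&\Fwd(r,j,s,s').
\end{array}$$
The transitions of the spare action are
$$\begin{array}{rcll}
\Fwd(r,j,t,s)&\rel{\ast}&\Back(r,j+1,t)\quad&\text{if }r\neq-\text{ and }j+1\in J,\\
\Back(r,j,s)&\rel{\ast}&\Mid(j,s')&\text{if }r\in A_j\text{ and }s'\in C_j,\\
\Mid(j,s)&\rel{\ast}&\New(s')&\text{if }s'\in B_j.
\end{array}$$
For $A\subseteq S$, let $\widehat A$ be the set of all states with position in $A$, and let $\New(A)=\{\New(s)\mid s\in A\}$.
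\end{definition}
Basic actions move the position exactly as in $\F$. Two consecutive basic actions reset the counter $j$, and set the anchor to the position held before them. This matters because a plan has to work from \emph{all} states in $\widehat A$, including those in the middle of another signal.

\begin{proposition}\label{prop:enough}
If $(A,C,B)$ has a witness in $\F$ or is on the list, then $(\widehat A,\widehat C,\widehat B)$ has a witness in $\F^\ast$.
\end{proposition}
\begin{proof}
A witness in $\F$ is also a witness in $\F^\ast$, since it uses basic actions only. Now let $ab$ be an opening of $(A_j,C_j,B_j)$. We show that
$$a\,(b\,\ast)^j\ast\ast$$
is a witness. We may assume $A_j\neq\emptyset$. Then $C_j\neq\emptyset$ because of the opening, and $B_j\neq\emptyset$ by (B2) and (B4).

Start at any state with position $r\in A_j$. The action $a$ is executable, and it leads to states $\Fwd(\cdot,\cdot,r,t)$ with $r\rel{a}t$. For each such $t$ we know that $t\in C_j$, that $t$ has a $b$-successor, and that all its $b$-successors are in $C_j$. Next, $b$ leads to states $\Fwd(r,0,t,s)$ with $t\rel{b}s$, and $\ast$ leads to $\Back(r,1,t)$. Each further block $b\,\ast$ increases the counter and keeps $r$ and $t$. So we arrive at $\Back(r,j,t)$, and all positions after the start have been in $C_j$. Since $r\in A_j$, the last two actions are executable, and they lead through $\widehat{C_j}$ to $\widehat{B_j}$.
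\end{proof}

\begin{proposition}\label{prop:nomore}
Let $A,C,B\in\BA$. If $(\New(A),\widehat C,\widehat B)$ has a witness in $\F^\ast$, then $(A,C,B)\in\K$. In particular, this is so if $(\widehat A,\widehat C,\widehat B)$ has a witness.
\end{proposition}
\begin{proof}
We use induction on the length of the witness $\sigma$, for all $A$ at once. If $A=\emptyset$ then (B1) applies, so let $A\neq\emptyset$. For a prefix $\mu$ of $\sigma$, let $P(\mu)$ be the set of positions of the states in $\New(A)\mu$. Then $P(\sigma)\subseteq B$, and $P(\mu)\subseteq C$ whenever $\mu$ is a non-empty proper prefix.

Let $\tau$ be the longest prefix of $\sigma$ without the factor $\ast\ast$. The plan cannot begin with $\ast$, so each $\ast$ in $\tau$ directly follows a basic action. For a prefix $\mu$ of $\tau$, let $\overline\mu\in\Act_k^*$ be obtained by deleting each $\ast$ together with the action before it. We claim:
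\begin{equation}\label{eq:cancel}
\text{in $\F$, the plan $\overline\mu$ witnesses $(A,C,P(\mu))$, and $A\overline\mu=P(\mu)$.}
\end{equation}
This is clear for $\mu=\epsilon$. Suppose $\mu=\nu b$ with $b$ basic. Then $\overline\mu=\overline\nu b$, every state in $P(\nu)$ has a $b$-successor, and $P(\mu)=P(\nu)b$. If $\overline\nu\neq\epsilon$ then $\nu\neq\epsilon$, so $P(\nu)\subseteq C$. Thus the claim passes from $\nu$ to $\mu$. Suppose instead $\mu=\nu b\ast$. Then $\overline\mu=\overline\nu$. By strong executability every path along $\nu$ extends along $b\ast$, and it returns to the same position. So $P(\mu)=P(\nu)$, and (\ref{eq:cancel}) is proved.

If $\tau=\sigma$, then $(A,C,B)\in\K$ by (\ref{eq:cancel}) and (B1). Otherwise $\tau$ ends with $\ast$ and $\sigma=\tau\ast\rho$ for some $\rho$. The last $\ast$ of $\tau$ needs a non-blank anchor, so $\tau$ contains two consecutive basic actions. Taking the last such pair, we can write
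$$\sigma=\mu\,a\,(b_1\ast)\cdots(b_j\ast)\ast\rho$$
with $a,b_1,\dots,b_j$ basic. The states reached by $\tau$ have the form $\Back(r,j,t)$, and by strong executability each $r\in P(\mu)$ occurs as an anchor. Since the next $\ast$ is executable at all these states, $P(\mu)\subseteq A_j$.

It now suffices to prove $(A_j,C,B)\in\K$. Indeed, if $\mu=\epsilon$ then $A\subseteq A_j$, and (B2) finishes the proof. If $\mu\neq\epsilon$ then $P(\mu)\subseteq A_j\cap C$, so $(A,C,A_j\cap C)\in\K$ by (\ref{eq:cancel}) and (B1). We also get $(A_j\cap C,C,B)\in\K$ from (B2), and (B3) finishes the proof.

The plan $\tau\ast$ reaches exactly the states $\Mid(j,s)$ with $s\in C_j$. Moreover, the first action of an opening of $(A_j,C_j,B_j)$ witnesses $(A_j,C,C_j)$ in $\F$, so $(A_j,C,C_j)\in\K$. There are three cases.
\begin{itemize}
\item $\rho=\epsilon$. Then $C_j\subseteq B$, and $(A_j,C,B)\in\K$ by (B2).
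\item $\rho$ begins with a basic action. Then $C_j\subseteq C$. The states $\Mid(j,s)$ and $\New(s)$ have the same basic successors, so $\rho$ witnesses $(\New(C_j),\widehat C,\widehat B)$. The induction hypothesis gives $(C_j,C,B)\in\K$, and (B3) gives $(A_j,C,B)\in\K$.
\item $\rho=\ast\rho'$. Again $C_j\subseteq C$, so $(A_j,C,B_j)\in\K$ by (B2). The plan $\tau\ast\ast$ reaches exactly $\New(B_j)$. If $\rho'=\epsilon$ then $B_j\subseteq B$, and (B2) applies. If not, then $B_j\subseteq C$ and $\rho'$ witnesses $(\New(B_j),\widehat C,\widehat B)$. The induction hypothesis gives $(B_j,C,B)\in\K$, and (B3) applies.
\end{itemize}
\end{proof}

Next we obtain a base from a maximal $\SKhm_k$-consistent set (MCS) $\Gamma$.

\begin{definition}[Canonical Base]
Let $W$ be the set of all MCSs that include $\{\theta\mid\U\theta\in\Gamma\}$, and let $|\theta|=\{\Delta\in W\mid\theta\in\Delta\}$. We define:
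\begin{itemize}
\item $\F_\Gamma$ has the state set $W$, and $\Delta\rel{a}\Delta'$ iff $\{\theta\mid[a]\theta\in\Delta\}\subseteq\Delta'$;
\item $\BA_\Gamma=\{|\theta|\mid\theta\in\Lk\}$;
\item $\K_\Gamma=\{(|\psi|,|\chi|,|\phi|)\mid\Khm{\psi,\chi,\phi}\in\Gamma\}$.
\end{itemize}
\end{definition}
We have $\Gamma\in W$ by \ax{TU}. Furthermore, for all $\Delta\in W$:
\begin{description}
\item[(C1)] $\U\theta\in\Gamma$ iff $|\theta|=W$;
\item[(C2)] $\Delta$ and $\Gamma$ contain the same $\Khmm$-formulas;
\item[(C3)] $[a]\theta\in\Delta$ iff all $a$-successors of $\Delta$ in $\F_\Gamma$ belong to $|\theta|$.
\end{description}
Here (C2) follows from \ax{4KhmU} and \ax{5KhmU}. The other two are the usual existence lemma for normal modalities \cite{BRV}. For (C3), note that any MCS including $\{\theta\mid[a]\theta\in\Delta\}$ belongs to $W$, by (C2) and \ax{UA}.

\begin{proposition}\label{prop:canonical}
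$(\F_\Gamma,\BA_\Gamma,\K_\Gamma)$ is a base, and every member of $\K_\Gamma$ has a witness or an opening in $\F_\Gamma$. Moreover, $(|\psi|,|\chi|,|\phi|)\in\K_\Gamma$ iff $\Khm{\psi,\chi,\phi}\in\Gamma$.
\end{proposition}
\begin{proof}
By (C1), $|\theta|\subseteq|\theta'|$ iff $\U(\theta\to\theta')\in\Gamma$. Hence \ax{UKhm} gives both the last statement and (B2), and \ax{COMPKhm} gives (B3). If $(|\psi|,W,\emptyset)\in\K_\Gamma$, then $\Gamma$ contains $\Khm{\neg\neg\psi,\top,\bot}$, which is $\U\neg\psi$. This gives (B4).

For (B1), let $\sigma$ witness $(|\psi|,|\chi|,|\phi|)$. If $\sigma=\epsilon$ we use \ax{EMPKhm} and \ax{UKhm}. For non-empty plans define
$$\theta_a=\Do{a}\phi,\qquad\theta_{a\rho}=\Do{a}(\chi\land\theta_\rho)\quad(\rho\neq\epsilon).$$
By (C3), $|\psi|\subseteq|\theta_\sigma|$. It is therefore enough to derive $\Khm{\theta_\sigma,\chi,\phi}$, which we do by induction on $\sigma$. For $\sigma=a$, use \ax{STEP} and \ax{UKhm}. For $\sigma=a\rho$, the same axioms give $\Khm{\theta_\sigma,\chi,\chi\land\theta_\rho}$. The induction hypothesis and \ax{UKhm} give $\Khm{\chi\land\theta_\rho,\chi,\phi}$, and \ax{COMPKhm} joins the two.

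Finally, if $\Khm{\psi,\chi,\phi}\in\Gamma$, then $\Gamma$ contains a disjunct of the corresponding instance of \ax{TWO}. By (C1) and (C3), a disjunct of the first three kinds provides a witness, and one of the fourth kind provides an opening.
\end{proof}

List all the members of $\K_\Gamma$ that have an opening, and form $\F_\Gamma^\ast$. Make a letter true at a state iff it belongs to the position of that state. This is our canonical model $\M_\Gamma$.

\begin{lemma}
For each $\theta\in\Lk$, we have $\ts{\theta}=\widehat{|\theta|}$ in $\M_\Gamma$.
\end{lemma}
\begin{proof}
By induction on $\theta$. The Boolean cases are clear. The case of $[a]$ follows from (C3), because basic actions move the position as in $\F_\Gamma$. By the induction hypothesis, $\Khm{\psi,\chi,\phi}$ is true iff $(\widehat{|\psi|},\widehat{|\chi|},\widehat{|\phi|})$ has a witness. By Propositions~\ref{prop:enough}--\ref{prop:canonical} this is equivalent to $\Khm{\psi,\chi,\phi}\in\Gamma$. Now apply (C2).
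\end{proof}

Every consistent set extends to an MCS $\Gamma$, and by the lemma it is true at the state $\New(\Gamma)$ of the $(k+1)$-model $\M_\Gamma$. Together with Theorem~\ref{thm:sound} we obtain:

\begin{theorem}\label{thm:complete}
For every $k\geq1$ and $\Gamma\cup\{\phi\}\subseteq\Lk$,
$$\Gamma\vDash_{k+1}\phi\quad\Longrightarrow\quad\Gamma\vdash_k\phi\quad\Longrightarrow\quad\Gamma\vDash_k\phi.$$
In particular, if each finite subset of $\Gamma$ has a $k$-model, then $\Gamma$ has a $(k+1)$-model.
\end{theorem}

\begin{remark}
Suppose that in $(k+1)$-models we only admit plans that do not use $\ast$ in their first two steps. These plans are closed under prefixes and concatenation, and $\SKhm_k$ is sound for the resulting semantics. The witnesses in Proposition~\ref{prop:enough} are of this kind. So $\SKhm_k$ is also strongly complete for it.
\end{remark}

Call a formula of $\LKhm$ \emph{start-inclusive} if all its $\Khmm$-subformulas have the form $\Khm{\psi\land\chi,\chi,\phi}$. Up to equivalence, this covers $\U$, the binary $\mathcal{K}h$, and the inclusive constraints mentioned in \cite{LW17}.

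\begin{corollary}\label{cor:inclusive}
A set of start-inclusive formulas that is satisfiable over any set of actions has a $2$-model.
\end{corollary}
\begin{proof}
Let $\M$ be a model of the set. Let $\F$ be the $1$-frame on the states of $\M$ whose action is the identity. Let $\BA$ consist of the truth sets of $\LKhm$-formulas, and $\K$ of the triples in $\BA^3$ witnessed in $\M$. A triple $(A,C,B)$ has a witness in $\F$ only if $A\subseteq B$, so (B1) holds and we have a base. Every member of $\K$ with $A\subseteq C$ has an opening. List these, and give each state of $\F^\ast$ the valuation of its position. By induction, using Propositions~\ref{prop:enough} and~\ref{prop:nomore}, a state satisfies the same start-inclusive formulas as its position does in $\M$.
\end{proof}

\section{Incompleteness without a Spare Action}\label{sec:incomplete}

We now show that no effective system is both sound and complete for $k$-models. We first prove the finite model property, in a form that will be useful again in Section~\ref{sec:complexity}.

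Fix $\phi\in\LKhm$ and a $k$-model $\M$. The \emph{type} of a state is the set of subformulas of $\phi$ that are true there. Let $T$ be the set of types that occur. The \emph{record} of a path $s_0\rel{a_1}\cdots\rel{a_i}s_i$ is the sequence $t_0a_1\cdots a_it_i$, where $t_l$ is the type of $s_l$. This record has $i$ \emph{steps}, and its type is $t_i$.

\begin{definition}
For $d\geq1$, the states of the $k$-model $\M^d$ are the records with fewer than $d$ steps. A letter is true at a record iff it belongs to its type. We put $h\rel{a}h'$ iff both of the following hold:
\begin{itemize}
\item every path with record $h$ ends in a state that has an $a$-successor;
\item $h'$ consists of the last $d-1$ steps of some record $h\,a\,t$, or of all of it if it is shorter.
\end{itemize}
\end{definition}
In both $\M$ and $\M^d$, we let a subset of $T$ stand for the set of states with a type in it.

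\begin{proposition}\label{prop:records}
Let $A,C,B\subseteq T$. Every witness for $(A,C,B)$ in $\M^d$ is a witness in $\M$. Every witness in $\M$ of length at most $d$ is a witness in $\M^d$.
\end{proposition}
\begin{proof}
Both claims are clear for the empty plan. Let $\sigma=a_1\cdots a_n$ be a witness in $\M^d$, and let $s_0\cdots s_i$ be a path in $\M$ along $\sigma_i$ from $A$. Let $h_l$ be the record of the last $\min(l,d-1)$ steps of $s_0\cdots s_l$. We show by induction on $i$ that $h_0\cdots h_i$ is a path in $\M^d$ along $\sigma_i$. If this holds and $i<n$, then $h_i$ has an $a_{i+1}$-successor. By the first clause of the definition so does $s_i$, and by the second clause every choice of $s_{i+1}$ gives $h_i\rel{a_{i+1}}h_{i+1}$. So $\sigma$ is strongly executable on $A$ in $\M$. As $s_i$ and $h_i$ have the same type, $\sigma$ is a witness there.

Conversely, let $\sigma$ be a witness in $\M$ with $n\leq d$, and let $h_0\cdots h_i$ be a path in $\M^d$ along $\sigma_i$ from $A$, where $i<n$. Since $i\leq d-1$, the record $h_i$ still contains the type of $h_0$ and the $i$ steps after it. So every path with record $h_i$ ends in the set $A\sigma_i$ of $\M$. Hence $h_i$ has an $a_{i+1}$-successor, and the type of each such successor occurs in the set $A\sigma_{i+1}$ of $\M$. Thus $\sigma$ is a witness in $\M^d$.
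\end{proof}

\begin{proposition}\label{prop:fmp}
If $\phi\in\LKhm$ has a $k$-model, then it has a finite $k$-model.
\end{proposition}
\begin{proof}
Take $d$ so large that each $\Khmm$-subformula of $\phi$ which is true in the given model $\M$ has a witness of length at most $d$. By induction and Proposition~\ref{prop:records}, a subformula of $\phi$ is true at a state of $\M^d$ iff it belongs to the type of that state.
\end{proof}

For the lower bound we use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}: from an index of a recursively enumerable relation on the positive integers, one can compute an existentially quantified polynomial equation that defines it. We need equations of a special form. A \emph{simple system} is a non-empty, finite or countable set of equations
$$x=1,\qquad x+y=z,\qquad\lcm(x,y)=z,$$
where the unknowns range over the positive integers and are distinct within each equation.

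Every polynomial equation can be effectively rewritten as a finite simple system with auxiliary unknowns. First, $w=1$ and $\lcm(x,w)=y$ express $x=y$, so we can make copies of unknowns. Second, $f(x)=x^2+x$ equals $\lcm(x,x+1)$, and $z=xy$ iff $f(x+y)=f(x)+f(y)+z+z$.\footnote{Recovering multiplication from least common multiples is a classical device; see \cite{Rob49}.} It remains to move negative terms to the other side of the equation and to introduce an unknown for each subterm.

The idea of the reduction is to use up $k-1$ actions, so that plans inside a region $\ell$ are powers of the remaining action. The lengths of these plans will be the values of the unknowns. Let
$$\delta_k:=\neg\U\neg\ell\land\U(\text{at most one of }\ell,d_1,\dots,d_{k-1})\land\bigwedge_{1\leq i<k}\Khm{\ell,\bot,d_i},$$
$$\Run(\psi,\chi,\phi):=\Khm{\ell\land\psi,\ell\land\chi,\ell\land\phi}\land\neg\U(\ell\land\psi\to\phi).$$

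\begin{proposition}\label{prop:unary}
Every $k$-model of $\delta_k$ has an action $a$ with the following property. If $\Run(\psi,\chi,\phi)$ is true, then $\ts{\ell\land\psi}\neq\emptyset$, and each witness for its first conjunct is $a^n$ for some $n\geq1$.
\end{proposition}
\begin{proof}
The set $\ts{\ell}$ is non-empty and disjoint from $\ts{d_i}$, so $\Khm{\ell,\bot,d_i}$ is witnessed by a single action $b_i$. The $b_i$ are distinct, because the $d_i$ exclude each other. Let $a$ be the remaining action. The second conjunct of $\Run(\psi,\chi,\phi)$ gives $\ts{\ell\land\psi}\neq\emptyset$ and rules out the empty plan. The paths of a witness stay in $\ts{\ell}$, while each $b_i$ leads from $\ts{\ell}$ only to states outside it. So no $b_i$ occurs in a witness.
\end{proof}

For each unknown $x$ we take letters $s_x$ and $e_x$, which mark the start and the end of an interval of length $x$. For a simple system $E$, let $\Gamma_E$ consist of $\delta_k$ and the following formulas, where the letters $g,h$ are fresh for each equation.
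\begin{itemize}
\item For each unknown $x$: $\Run(s_x,\neg e_x,e_x)$.
\item For $x=1$: $\Run(s_x,\bot,e_x)$.
\item For $x+y=z$:
\begin{gather*}
\Run(g\land s_x\land s_z,\ \neg e_x\land\neg e_z,\ h\land s_y\land e_x\land\neg e_z),\\
\Run(h\land s_y,\ \neg e_y\land\neg e_z,\ e_y\land e_z).
\end{gather*}
\item For $\lcm(x,y)=z$: $\Run(g\land s_x\land s_y\land s_z,\ \chi,\ e_x\land e_y\land e_z)$, where
$$\chi=\neg e_z\land\neg(e_x\land e_y)\land(e_x\to s_x)\land(e_y\to s_y).$$
\end{itemize}

\begin{lemma}\label{lem:dio}
If $\Gamma_E$ has a $k$-model, then $E$ has a solution. If $E$ has a solution, then $\Gamma_E$ has a deterministic $k$-model, which is finite if $E$ is finite.
\end{lemma}
\begin{proof}
\textbf{From a model to a solution:} Let $a$ be as in Proposition~\ref{prop:unary}, and let $a^{n_x}$ be a witness for $\Run(s_x,\neg e_x,e_x)$. Consider any $a$-path that starts, at time $0$, in a state satisfying $\ell\land s_x$. Then, as far as the path extends,
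\begin{equation}\label{eq:timer}
\text{$e_x$ is false at the times $1,\dots,n_x-1$ and true at time $n_x$.}
\end{equation}
We check that the numbers $n_x$ solve $E$.
\begin{itemize}
\item $x=1$. The witness for $\Run(s_x,\bot,e_x)$ has length one, so $n_x=1$ by (\ref{eq:timer}).
\item $x+y=z$. Follow a witness for the first formula from a state satisfying its precondition. The first positive time at which $e_x$ holds is the end of this path, so its length is $n_x$. The last state satisfies $\ell\land h\land s_y$. We continue with a witness for the second formula, which likewise takes $n_y$ steps. On the whole path, the first positive time at which $e_z$ holds is $n_x+n_y$. So $n_z=n_x+n_y$.
\item $\lcm(x,y)=z$. Again follow a witness. By (\ref{eq:timer}) the path has length $n_z$. At its intermediate states $e_x$ implies $s_x$. Applying (\ref{eq:timer}) repeatedly, $e_x$ holds at a time $i\in\{1,\dots,n_z\}$ iff $n_x$ divides $i$. The same is true for $y$. The first positive time at which $e_x\land e_y$ holds is $n_z$, so $n_z=\lcm(n_x,n_y)$.
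\end{itemize}

\textbf{From a solution to a model:} Let $(n_x)$ be a solution. Take the disjoint union of the following $a$-paths. The letter $\ell$ is true at all their states, and other letters are true only where stated.
\begin{itemize}
\item For each unknown $x$, a path of length $n_x$, with $s_x$ at time $0$ and $e_x$ at time $n_x$.
\item For $x+y=z$, a path of length $n_z$, with $g,s_x,s_z$ at time $0$, with $h,s_y,e_x$ at time $n_x$, and with $e_y,e_z$ at time $n_z$.
\item For $\lcm(x,y)=z$, a path of length $n_z$, with $g,s_z$ at time $0$ and $e_z$ at time $n_z$. For $v\in\{x,y\}$, put $s_v$ at the multiples of $n_v$ below $n_z$, including $0$, and $e_v$ at the positive multiples of $n_v$.
\end{itemize}
For $1\leq i<k$, add a state where only $d_i$ holds, and an action $b_i$ that leads there from every $\ell$-state. Then $\delta_k$ is true. From each $s_x$-state, the next $e_x$-state is exactly $n_x$ steps away. This gives the first conjuncts of the formulas for the unknowns and for the equations $x=1$. Each of the other formulas has a single state satisfying its precondition, and the path from that state was built to meet it. In every case the precondition holds at some state where the goal fails, so the second conjuncts are true as well.
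\end{proof}

\begin{theorem}\label{thm:incomplete}
For every $k\geq1$, the set of $\LKhm$-formulas valid on $k$-models is $\Pi^0_1$-complete, and hence not recursively axiomatizable. The relation $\vDash_k$ on $\LKhm$ is not compact, and consequence from recursive sets of premises is $\Pi^1_1$-hard.
\end{theorem}
\begin{proof}
Truth in a finite $k$-model is decidable in polynomial space: to find a witness, guess its actions one at a time and keep only the current set $A\sigma_i$. So validity is in $\Pi^0_1$ by Proposition~\ref{prop:fmp}. By Lemma~\ref{lem:dio}, a finite simple system $E$ is unsolvable iff $\neg\bigwedge\Gamma_E$ is valid on $k$-models, and unsolvability is $\Pi^0_1$-hard.

The system $\{x_{n+1}+y_n=x_n\mid n\geq0\}$ has no solution, though each finite part has one. By Lemma~\ref{lem:dio}, compactness fails.

Finally, given a recursive tree of finite sequences of numbers, compute a finite simple system expressing that $v$ codes a child of the node coded by $u$. Let $E$ contain a copy of it with $(u,v)=(x_n,x_{n+1})$ and fresh auxiliary unknowns, for each $n\geq0$. Then $\Gamma_E$ is recursive, and $\Gamma_E\vDash_k\bot$ iff the tree has no infinite branch. The latter property is $\Pi^1_1$-hard \cite{Rogers}.
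\end{proof}

\section{Complexity}\label{sec:complexity}

By Theorem~\ref{thm:incomplete}, no computable function of a formula bounds the size of its smallest $k$-model. With a spare action there is an exponential bound.

\begin{proposition}\label{prop:small}
If a formula $\phi\in\LKhm$ of length $n$ has a $k$-model, then it has a $(k+1)$-model with at most $5(n+1)(k+1)^3\,64^n$ states.
\end{proposition}
\begin{proof}
Let $\M$ be a $k$-model of $\phi$, with set of types $T$. Let $\F$ be the frame of $\M^2$. Its state set $S$ has at most $|T|+k|T|^2\leq(k+1)4^n$ elements. Let $\BA$ consist of the subsets of $T$, read as subsets of $S$, and let $\K$ consist of the triples of subsets of $T$ that have a witness in $\M$. This is a base, where (B1) comes from Proposition~\ref{prop:records}.

Each $\Khmm$-subformula of $\phi$ that is true in $\M$ determines a member of $\K$. Choose a witness for it in $\M$. If the witness has length at most two, then it is a witness in $\F$ by Proposition~\ref{prop:records}. Otherwise its first two actions are an opening in $\F$, by the same proposition, and we put the triple on the list. Thus $|J|\leq n$.

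Give each state of $\F^\ast$ the valuation of its position. By induction, using Propositions~\ref{prop:enough} and~\ref{prop:nomore}, a subformula of $\phi$ is true at a state iff it belongs to the type of its position. So we have a $(k+1)$-model of $\phi$. By Definition~\ref{def:ext}, it has at most $5(|J|+1)|S|^3$ states.
\end{proof}

\begin{theorem}\label{thm:number}
There is an algorithm which, given a satisfiable $\phi\in\LKhm$, returns a number $k$ such that the action number of $\phi$ is $k$ or $k+1$. No algorithm returns the action number of every satisfiable $\phi\in\LKhm$.
\end{theorem}
\begin{proof}
For $k=1,2,\dots$, search for a $(k+1)$-model of $\phi$ within the bound of Proposition~\ref{prop:small}, and return the first $k$ for which there is one. The search stops at the latest when $k$ is the action number, and the model found shows that the action number is at most $k+1$.

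For the second claim, fix any $k$. The formula $\phi\lor\pi_k$ is always satisfiable, and its action number is at most $k$ iff $\phi$ has a $k$-model. This is undecidable by Theorem~\ref{thm:incomplete}.
\end{proof}

Could a coarser approximation be cheaper? We show that it cannot, by a variant of the \EXPSPACE-hardness of conformant planning \cite{HJ99}. The obstacle is that $\LKhm$ cannot name actions. A planning domain is described by many rules about the same action, but a model may use different actions for different rules. We can no longer prevent this by using up the actions, since the intended model has only two and an unintended one may have $m$. Instead we take many copies of the domain, and show that on one copy the rules must share their actions.

\begin{lemma}\label{lem:hard}
Fix $m\geq2$. For every problem in \EXPSPACE\ there is a polynomial-time map into $\LKhm$ that sends positive instances to formulas with a $2$-model, and negative instances to formulas without an $m$-model.
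\end{lemma}
\begin{proof}
We use the following \EXPSPACE-complete problem \cite{vEB97}. We are given a finite set $D$ of tiles, relations $H,V\subseteq D^2$, an initial and a final tile, and $n$ in unary. We ask whether some rectangle of width $2^n$ can be tiled so that horizontal neighbours are in $H$, vertical neighbours are in $V$, the first row begins with the initial tile, and the last row ends with the final tile. Since \EXPSPACE\ is closed under complement, it suffices to build a formula that has a $2$-model if there is no tiling, and has no $m$-model if there is one.

\emph{The domain.} Consider a deterministic machine with inputs $0$ and $1$. It stores a selected tile, a column counter modulo $2^n$, a fixed column number $w<2^n$, the last tile written, the last tile written in column $w$, and an error flag. Input $0$ selects the next tile in a cyclic order on $D$. Input $1$ writes the selected tile, updates the stored tiles and increments the counter. It raises the flag for good if the very first tile is not the initial one, if $H$ is violated within a row, or if $V$ is violated in column $w$.

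Code the configurations by valuations of a polynomial-size set $Z$ of letters. The value of $z\in Z$ after input $e$ is given by a Boolean formula $F_{e,z}$ of polynomial size. Let $\mathit{init}$ say that the initial tile is selected, nothing has been written, the counter is $0$ and the flag is down; it leaves $w$ arbitrary. Let $\mathit{goal}$ say that the counter is $0$, the last tile written is the final one, and the flag is down. Then a tiling exists iff some input word takes all $\mathit{init}$-valuations to $\mathit{goal}$-valuations. We call the pairs $(F_{e,z},z)$ and $(\neg F_{e,z},\neg z)$ the \emph{$e$-rules}.

\emph{The formula.} Put $K=m+1$ and $N=2K^2$, and take new letters $c_1,\dots,c_{2N}$ to name the copies. Let $\theta$ be the conjunction of:
\begin{itemize}
\item[(a)] $\U\neg(c_i\land c_j)$ for all $i\neq j$;
\item[(b)] $\Khm{\bigvee_{i=1}^K(c_{j_i}\land\alpha_i),\ \bot,\ \bigvee_{i=1}^K(c_{j_i}\land\beta_i)}$ for all $e\in\{0,1\}$, all distinct $j_1,\dots,j_K$, and all $e$-rules $(\alpha_1,\beta_1),\dots,(\alpha_K,\beta_K)$, not necessarily distinct;
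\item[(c)] $\neg\Khm{c_j\land\mathit{init},\top,\mathit{goal}}$ for all $j$.
\end{itemize}
As $m$ is fixed, $\theta$ has polynomial size. If there is no tiling, then $2N$ disjoint copies of the machine form a $2$-model of $\theta$. The formulas in (b) are witnessed there by the input $e$.

\emph{Sharing the actions.} Now take any $m$-model of (a) and (b). Let $X=\Act_m\cup\{\epsilon\}$, so that $|X|=K$, and regard each state as its own unique $\epsilon$-successor. Say that $x\in X$ \emph{implements $e$ on copy $j$} if it witnesses $(\ts{c_j\land\alpha},\emptyset,\ts{c_j\land\beta})$ for every $e$-rule $(\alpha,\beta)$. We claim that for each $e$, some $x$ implements $e$ on all but fewer than $N$ copies.

Suppose not. For each $x$, fix $N$ copies on which it fails. For each of these copies $j$, fix an $e$-rule $(\alpha_{x,j},\beta_{x,j})$ and a state satisfying $c_j\land\alpha_{x,j}$ which either has no $x$-successor, or has an $x$-successor $t_{x,j}$ falsifying $c_j\land\beta_{x,j}$. For each $x$ choose one of its $N$ copies, $j_x$, uniformly and independently. Say that a pair $(x,y)$ with $x\neq y$ \emph{clashes} if $j_y=j_x$, or if $t_{x,j_x}$ exists and satisfies $c_{j_y}$. By (a), once $j_x$ is given, at most two values of $j_y$ cause a clash. So the probability of some clash is at most $2K(K-1)/N<1$.

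Fix a choice without clashes, and consider the formula in (b) for the copies $j_x$ and the rules $(\alpha_{x,j_x},\beta_{x,j_x})$, where $x$ ranges over $X$. Its precondition holds somewhere, so it is witnessed by some $x\in X$. Then the state fixed for $x$ and $j_x$ has an $x$-successor, so $t_{x,j_x}$ exists and must satisfy the goal of the formula. But it falsifies the disjunct for $x$ by its choice, and the other disjuncts because there is no clash. This proves the claim.

Since there are $2N$ copies, there are a copy $j$ and $x_0,x_1\in X$ that implement $0$ and $1$ on $j$. Then $x_e$ is executable at every $c_j$-state, leads only to $c_j$-states, and changes the valuation of $Z$ as input $e$ does. If a tiling exists, take an input word that writes it and replace each $e$ by $x_e$. The resulting plan witnesses $\Khm{c_j\land\mathit{init},\top,\mathit{goal}}$, contrary to (c). So in this case $\theta$ has no $m$-model.
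\end{proof}

For $k\leq m$, call a set of $\LKhm$-formulas a \emph{$(k,m)$-separator} if it contains all formulas that have a $k$-model, and only formulas that have an $m$-model.

\begin{theorem}\label{thm:gap}
Fix integers $1\leq k\leq m$.
\begin{itemize}
\item If $k=m$, the only $(k,m)$-separator is $\Sigma^0_1$-complete.
\item If $k<m$, some $(k,m)$-separator is in \EXPSPACE.
\item If $k\geq2$, every $(k,m)$-separator is \EXPSPACE-hard.
\end{itemize}
\end{theorem}
\begin{proof}
The first item is Theorem~\ref{thm:incomplete}, and the third follows from Lemma~\ref{lem:hard}. For the second, take the set of formulas that have a $(k+1)$-model within the bound of Proposition~\ref{prop:small}. By that proposition it is a separator. We decide it by going through all models within the bound, and checking each in space polynomial in its size and the length of the formula.
\end{proof}

\section{Conclusions}

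We have studied the logic of \cite{LW17} for agents with $k$ actions. It has no effective axiomatization, because the constraints can tie up all the actions but one and then express Diophantine conditions on the lengths of plans. One more action removes the obstacle. It is then enough for the axioms to describe the first two steps of a plan, and the spare action can supply the rest. This gives a finite proof system that is sound for $k$ actions and complete for $k+1$, together with tight complexity bounds when $k\geq2$.

Some questions remain. Our system uses auxiliary boxes, and we do not know whether finitely many axioms in $\LKhm$ alone can be sound for $k$ actions and complete for $k+1$. The lower bound of Theorem~\ref{thm:gap} needs two actions, so the exact complexity of $(1,m)$-separation for $m\geq2$ is also open.

It would also be interesting to know how far the spare action carries over to other settings. The models in Lemma~\ref{lem:dio} are deterministic, but the spare action is not: it has to reach all of $C_j$ and $B_j$ so that the agent gains nothing extra. For deterministic agents a different construction would be needed. The same holds for the weaker notion of executability and the contingent plans suggested in \cite{LW17}, since Proposition~\ref{prop:nomore} relies on all the executions of a plan performing the same actions.

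\end{document}
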